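\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\mean}{\operatorname{mean}}

\title{\bf Quantum States from Comparisons, without Continuity\\[1mm]
\large Infinite dimension, and finite dimension away from the uniform order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract.}
We prove two cases of the implication
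\begin{center}
Quantum Logic + Qualitative Probability $\Longrightarrow$ Quantitative Probability.
\end{center}
A qualitative probability is a non-trivial total preorder $\preceq$ on projections which has $0$ at the bottom and is unaffected by adding a common orthogonal summand. No continuity, measurability, Archimedean or higher cancellation axiom is imposed. The two cases are: 1.~On an infinite-dimensional complex Hilbert space, and in any von Neumann algebra without type I summand, exactly one state $\varphi$ (not necessarily normal) satisfies $P\preceq Q\Rightarrow\varphi(P)\le\varphi(Q)$. 2.~There is an absolute constant $d_0$ such that the same holds on $\C^n$, provided that $P\preceq Q$ for some pair with $\dim P\ge\dim Q+d_0$. This proviso cannot be dropped. In both cases the order is that of the Born rule, up to the breaking of ties.

\section{Introduction}

De Finetti proposed to found probability on the relation ``at most as likely as'' \cite{dF}. On a Boolean algebra his axioms do not suffice: Kraft, Pratt and Seidenberg found orders for which no probability measure is even monotone \cite{KPS}. Savage obtains a measure by postulating almost uniform partitions in addition \cite{Savage}. Coecke also sought to obtain probability from logic and order \cite{Coecke}. Observing that earlier preorders had failed to capture it, he constructed from logic the information order on states of \cite{CM}, and recovered classical probabilities with entropy as a numerical input.

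We show that on a quantum logic de Finetti's axioms can do the work alone. Say that a state $\varphi$ {\it almost agrees} with $\preceq$ if $P\preceq Q$ implies $\varphi(P)\le\varphi(Q)$. All Hilbert spaces are complex. Our results are:
\begin{enumerate}
\item On the projections of an infinite-dimensional Hilbert space, or of a von Neumann algebra without type I summand, every qualitative probability almost agrees with a unique state (Theorem \ref{infinite}).
\item There is a constant $d_0$, independent of $n$, such that a qualitative probability on $\C^n$ either almost agrees with a unique density matrix, or has $Q\prec P$ whenever $\dim P\ge\dim Q+d_0$ (Theorem \ref{finite}).
\end{enumerate}
The first covers all infinite-dimensional factors. In the second, $d_0$ comes from a compactness argument and is not computed. Neither can be strengthened to exact agreement, since the ties of one state may be broken by another.

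The closest earlier results assume more. The subject was studied by Ochs \cite{Ochs} and Mutangadura \cite{Mut,Mut2}. The latter uses our axioms, and shows that in infinite dimension the order is that of a state iff it is continuous for the uniform topology. Lehrer and Shmaya \cite{LS} work in finite dimension and list almost agreement, under the name {\it partial representation}, among their open problems. They obtain it from the full scheme of cancellation axioms. They also obtain it, on real spaces and with a negation axiom, when some ray is as likely as the whole space. Gleason's theorem \cite{Gleason} needs no continuity but starts from additive numbers. We assume neither, and use Gleason's theorem once we have constructed the numbers.

The reason for the first result is that the Kochen--Specker theorem turns Savage's postulate into a theorem (Section \ref{rulers}). In finite dimension partitions cannot be refined indefinitely, and this yields only approximations. The main point is then a rigidity theorem: in large enough dimension, a good enough non-uniform approximation can be corrected to an exact one (Section \ref{rigidity}).

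\section{Preliminaries}

We identify subspaces with their projections. A {\it ray} has rank one and a {\it plane} has rank two.

\begin{definition}
A qualitative probability on a von Neumann algebra $\M$ is a total preorder $\preceq$ on its projections such that
\begin{itemize}
\item[\rm(Q1)] $0\preceq P$ for all $P$, and $0\prec1$;
\item[\rm(Q2)] if $R\perp P$ and $R\perp Q$, then $P\preceq Q\Leftrightarrow P+R\preceq Q+R$.
\end{itemize}
\end{definition}
It follows that $P\le Q$ implies $P\preceq Q$. The word {\it monotone} always refers to $\preceq$. The next lemma needs only (Q2), and we often use it without mention.

\begin{lemma}[Sums]\label{sums}
Let $P\preceq Q$ and $P'\preceq Q'$, with $P\perp P'$ and $Q\perp Q'$. If $P\vee Q\perp P'\vee Q'$, or if all four commute, then $P+P'\preceq Q+Q'$. This is strict if one premise is strict.
\end{lemma}
\pf With $R=QP'$ we have $P+(P'-R)\preceq Q+(P'-R)=P'+(Q-R)\preceq Q'+(Q-R)$. Now add $R$.\qed

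In finite dimension a {\it form} is a Hermitian operator $\rho$, and $\rho(P):={\rm tr}(\rho P)$. It is {\it scalar on} $V$ if it is constant on the rays of $V$. Otherwise it is non-scalar on a generic subspace of $V$ of any given dimension $\ge2$, where {\it generic} means outside a proper real-analytic subset. We use the following known results.

\begin{itemize}
\item[(KS)] No set of rays of $\C^3$ contains exactly one member of each orthogonal triple \cite{KS}.
\item[(G)] Let $f$ be a bounded real function on the rays of $\C^m$, $m\ge3$. If for $x\perp x'$ the sum $f(x)+f(x')$ depends only on $x+x'$, then $f$ is given by a form \cite{Gleason}. (Any two orthonormal bases are linked by changing two vectors at a time, so $f$ is a frame function.)
\item[(CY)] A finitely additive probability measure on the projections of a von Neumann algebra without type I$_2$ summand extends to a state \cite{Chr,Yea}.
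\item[(KR)] If a real function $\nu$ on the subsets of a finite set has $\nu(\emptyset)=0$ and $|\nu(S\cup T)-\nu(S)-\nu(T)|\le\gamma$ for disjoint $S,T$, then it is uniformly within $45\gamma$ of an additive function \cite{KR}.
\item[(J)] In finite dimension two projections can be written as $P=C+\sum p_a$ and $Q=C+\sum q_a$, where $C$ and the $p_a\vee q_a$ are mutually orthogonal. The $p_a,q_a$ are rays, except for $|\rk P-\rk Q|$ of them, which are zero. This is Jordan's decomposition by principal angles.
\end{itemize}

\section{Rulers}\label{rulers}

A {\it partition} of $P$ is a finite orthogonal family with sum $P$. Call it {\it fair} if each piece $X$ satisfies $X\preceq P-X$.

\begin{lemma}\label{fair}
Each unital copy of $M_3$ in $P\M P$ contains a fair partition of $P$ into three of its minimal projections.
\end{lemma}
\pf Call a minimal projection $x$ heavy if $x\succ P-x$. Two orthogonal heavy ones would give $x\succ P-x\succeq y\succ P-y\succeq x$. By (KS), some orthogonal triple therefore has no heavy member.\qed

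\begin{lemma}[Dealing]\label{deal}
Let $y_1\succeq y_2\succeq\cdots$ be a partition of $T$. Suppose that there are $n(n+1)$ mutually orthogonal sums of pieces, each $\succeq y_1$. Form the $n$ bins $T_a=y_a+y_{a+n}+\cdots$, $1\le a\le n$. Then every sum of $r$ bins is $\preceq$ every sum of $r+1$ bins.

The hypothesis holds if the partition arises from $T$ by $n(n+1)$ rounds of fair subdivision of all pieces.
\end{lemma}
\pf Termwise comparison gives $T_a-y_a\preceq T_b$ for all $a,b$. So it suffices to show $y_1+\cdots+y_n\preceq T_b$ for all $b$. If this failed for some $b$, every $T_a$ would be strictly less likely than any $n+1$ of the given sums together. Adding over $a$ would give $T\prec T$.

For the last claim let $T=P_0\ge P_1\ge\cdots$ be the successive pieces containing $y_1$. Then $P_{j-1}-P_j\succeq P_j\succeq y_1$.\qed

The bins form an almost uniform partition, and the next lemma is Savage's counting argument \cite[\S3.3]{Savage}. Let $\kappa_n(P)$ be the largest $r$ such that some sum of $r$ bins is $\preceq P$. This is a monotone function on {\it all} projections.

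\begin{lemma}[Counting]\label{count}
{\rm(a)} If $T=1$, and $P\perp Q$ commute with the bins, then $|\kappa_n(P+Q)-\kappa_n(P)-\kappa_n(Q)|\le3$.

{\rm(b)} Let $\nu$ be monotone and additive on sums of bins, with $\nu(T)=1$. Then a sum of $r$ bins has value within $1/n$ of $r/n$, and $|\nu(P)-\kappa_n(P)/n|\le1/n$ for all $P\preceq T$.
\end{lemma}
\pf Put $k=\kappa_n(P)$ and $k'=\max(k-1,0)$, and define $l,l'$ likewise from $Q$. Then $P$ is $\succeq$ every sum of $k'$ bins and $\prec$ every sum of $k+1$ bins. Hence
\[
\min(k'+l',n)\le\kappa_n(P+Q)\le k+l+2 .
\]
Any sum of two bins is $\succ0$, since otherwise all bins, and so $1$, would be $\preceq0$. Thus $k'+l'\ge n+2$ would give $P+Q\succ1$. This proves (a). For (b), average the comparisons over all sums of a given number of bins.\qed

A {\it ruler on} $T$ is a Boolean algebra of commuting projections with top $T$ in which every element has a fair partition. A direct sum of rulers is a ruler. By Lemmas \ref{deal} and \ref{count}, a ruler on $1$ has exactly one {\it scale}: a monotone function $\mu$ on all projections which is additive on the ruler and has $\mu(1)=1$. Indeed an ultralimit of $\kappa_n/n$ is one, and (b) gives uniqueness. Its values on the ruler are dense in $[0,1]$.

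It remains to compare the scales of non-commuting rulers.

\begin{lemma}[Splicing]\label{splice}
Two rulers on $1$ which contain the same fair partition of $1$ have the same scale.
\end{lemma}
\pf Each is the direct sum of its parts below the pieces. Exchanging one part at a time, we may assume that they coincide below $Q=1-P$, where $P\preceq Q$. Let $\mu,\mu'$ be the scales. By Lemma \ref{count}(b), $\mu/\mu(Q)$ and $\mu'/\mu'(Q)$ agree on everything $\preceq Q$. Evaluating at $P$ gives $\mu(Q)=\mu'(Q)$. So $\mu$ and $\mu'$ agree at $X$ and at $P+X$ for all $X\le Q$ in the rulers. These values are dense in $[0,1]$, and monotonicity gives $\mu=\mu'$.\qed

For the rest of this section, $\M$ is $B(H)$ with $\dim H=\infty$, or has no type I summand. In the first case call a projection {\it thick} if it has infinite rank; in the second, if it is non-zero. For thick $P$, the algebra $P\M P$ contains a unital copy of $M_3$, and the minimal projections of any such copy are thick. Also, all unital copies of $M_3$ in $\M$ are unitarily conjugate. Both facts are standard comparison theory \cite[Ch.~6]{KaR}. The following proof resembles that of the universality of two-qubit gates \cite{DiV}.

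\begin{lemma}\label{graph}
The graph of unital copies of $M_3$ in $\M$, with commuting copies adjacent, is connected.
\end{lemma}
\pf Write $\M=M_3\otimes M_3\otimes{\cal N}$. Let $G\subseteq U(\M)$ be the stabilizer of the component of the first factor. It contains each unitary which commutes with a vertex of that component. Since $\cal N$ contains a unital $M_3$, we get $U(9)\otimes1\subseteq G$. For a ray $x$ and $h\in{\cal N}_{\rm sa}$, the unitary $\exp(i\,x\otimes1\otimes h)$ commutes with the second factor. Hence $\exp(i\,p\otimes h)\in G$ for all $p\in M_9$ of rank $3$.

Choose such projections $p_1,\dots,p_{81}$ forming a basis of the Hermitian matrices. The map $(h_a)\mapsto\prod_a\exp(i\,p_a\otimes h_a)$ from ${\cal N}_{\rm sa}^{81}$ to $U(\M)$ has invertible derivative at $0$. So $G$ is open. As $U(\M)$ is norm-connected, $G=U(\M)$.\qed

\begin{theorem}[Infinite dimension]\label{infinite}
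Let $\M$ be $B(H)$ with $\dim H=\infty$, or a von Neumann algebra without type I summand. Every qualitative probability on $\M$ almost agrees with exactly one state.
\end{theorem}
\pf Iterating Lemma \ref{fair} shows that each partition of $1$ into thick pieces lies in a ruler whose non-zero elements are thick. By Lemma \ref{splice}, a fair thick partition thus determines a scale. Two such partitions with a thick common refinement determine the same one. This applies to fair partitions into minimal projections of two commuting copies of $M_3$. By Lemma \ref{graph}, all copies therefore give one scale $\mu$.

Any thick partition of $1$ has a fair thick refinement. Adding up copies of $M_3$ from the corners of that refinement gives a unital copy which commutes with it, and the common refinements are thick. So $\mu$ is additive on every thick partition. If $\M$ has no type I summand, (CY) finishes the proof of existence.

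Let $\M=B(H)$. Call a projection a {\it half} if its rank and corank are infinite. For $F$ of finite rank and a half $R\perp F$, put $\nu(F)=\mu(F+R)-\mu(R)$. This number is unchanged if $R$ is replaced by a half $R_1\le R$ with $R-R_1$ thick. It is also the same for $R\perp R'$ with $R+R'$ a half, as
\[
\mu(F+R)+\mu(R')=\mu(F+R+R')=\mu(R)+\mu(F+R').
\]
Any two halves can be shrunk to such a pair by choosing orthonormal vectors from them alternately. So $\nu(F)$ is well defined. Put $\nu(1-F)=1-\nu(F)$, and $\nu=\mu$ on halves. Additivity of $\nu$ on two finite projections follows by adding a half, and the other cases follow from the definition and complementation. By (CY), $\nu$ extends to a state.

A comparison between a half and an arbitrary projection becomes one between two halves after adding or removing a common summand. So $\nu$ is monotone on such pairs. If $\nu(P)<\nu(Q)$, choose a half $X$ with value strictly in between. Then $P\prec X\prec Q$.

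Finally, an almost agreeing state restricts to the scale of any ruler, so it is unique.\qed

\section{Balances}

From now on all Hilbert spaces are finite-dimensional. We measure differences of likelihood against an orthogonal standard, as in conjoint measurement \cite{KLST}.

\begin{definition}
A balance of range $\ell$ and precision $g$, where $0\le g<\ell/12$, consists of projections $A_s,B_s$ $(0\le s\le\ell)$ with $A_s\perp B_t$ for all $s,t$, such that
\[
s+t+g<s'+t'\ \Longrightarrow\ A_s+B_t\prec A_{s'}+B_{t'} .
\]
For $P,Q$ orthogonal to all of these, its reading is
\[
D(P,Q)=\sup\{s-s'\mid Q+A_s\preceq P+A_{s'}\},\qquad\sup\emptyset:=-\ell .
\]
\end{definition}

\begin{lemma}[Weighing]\label{weigh}
For projections orthogonal to the balance:
\begin{itemize}
\item[\rm(W0)] $Q+A_s\succ P+A_{s'}$ if $s-s'>D(P,Q)$, and $Q+A_s\prec P+A_{s'}$ if $s-s'<D(P,Q)-2g$.
\item[\rm(W1)] $D(P+R,Q+R)=D(P,Q)$ for $R\perp P\vee Q$.
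\item[\rm(W2)] $D(P,Q)\le2g$ if $P\preceq Q$, and $D(P,Q)\ge0$ if $P\succeq Q$.
\item[\rm(W3)] If $|D(P,Q)|,|D(Q,R)|\le\ell/3$, then $|D(P,Q)+D(Q,R)-D(P,R)|\le4g$.
\end{itemize}
\end{lemma}
\pf The first half of (W0) is the definition. For the second, take $t,t'$ with $Q+A_t\preceq P+A_{t'}$ and $t-t'>s-s'+2g$. Choose $u,u'$ with $s-s'+g<u-u'<t-t'-g$. Then
\[
Q+A_{t'}+B_u\prec Q+A_t+B_{u'}\preceq P+A_{t'}+B_{u'},
\]
so $Q+B_u\prec P+B_{u'}$. Hence $Q+A_s+B_{u'}\prec Q+A_{s'}+B_u\prec P+A_{s'}+B_{u'}$, and we cancel $B_{u'}$.

(W1) is (Q2), and (W2) is (W0) with $s=s'$. For (W3), apply each half of (W0) twice, along $R+A_s$, $Q+A_{s'}$, $P+A_{s''}$. The three parameters can be placed in $[0,\ell]$ because $2\ell/3+4g<\ell$.\qed

Two projections in a direct sum of matrix algebras have the same {\it type} if their ranks agree in each summand. It is essential below that the constant does not depend on $k$. The use of constant angles is borrowed from \cite{Chr}.

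\begin{lemma}[Stability]\label{stable}
For $m\ge3$ there is $C_m$ with the following property. Let $\cal A$ be a direct sum of $k$ copies of $M_m$. Let $c$ be a bounded real function on pairs of projections of the same type in $\cal A$, with
\[
c(P+R,Q+R)=c(P,Q),\qquad|c(P,Q)+c(Q,R)-c(P,R)|\le\gamma
\]
whenever these expressions are defined. Then some form $\sigma\in\cal A$ satisfies $|c(P,Q)-\sigma(P-Q)|\le C_m\gamma$ throughout.
\end{lemma}
\pf Fix rays $p_0,\dots,p_{m^2-1}$ forming a basis of the Hermitian matrices. Write $x_S$ for the projection equal to $x$ in the summands indexed by $S$, and to $0$ elsewhere. The set function $S\mapsto c((p_a)_S,(p_0)_S)$ is additive up to $\gamma$. By (KR), after subtracting a form, all these set functions are bounded by $45\gamma$. We claim that now $\sup|c|\le C_m\gamma$.

Otherwise there is a sequence of examples with $\sup|c|=1$ and $\gamma\to0$. Their ultralimit, again denoted by $c$, is defined on {\it sequences} of pairs. It is non-zero and satisfies the hypotheses with $\gamma=0$.

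Let $\pi$ be a sequence of $*$-homomorphisms from $M_m$ to the algebras, and put $c_\pi(x,y)=c(\pi x,\pi y)$. If $x+x'=y+y'$ is a plane and $z$ is a ray orthogonal to it, the chain $x+x',\ z+x',\ z+y',\ y+y'$ gives
\[
0=c_\pi(x,z)+c_\pi(x',y')+c_\pi(z,y)=c_\pi(x,y)+c_\pi(x',y').
\]
By (G), $c_\pi(\cdot,p_0)$ is a form of norm at most $1$. For $\pi x=x_S$ this form vanishes at all $p_a$, so it is zero. Hence $c(P,Q)=0$ whenever the non-zero entries of $P,Q$ come from a fixed finite set of rays.

If all corresponding non-zero entries of $P,Q$ are rays at angle exactly $\varepsilon$, then $(P,Q)$ is the image of a fixed pair under some $\pi$. So $|c(P,Q)|\le2\varepsilon$. Two rays at angle at most $\varepsilon$ are both at angle exactly $\varepsilon$ from a third. Using a finite $\varepsilon$-net, we get $|c(P,Q)|\le8\varepsilon$ whenever the entries have rank at most one. So $c$ vanishes on such pairs, and by (J) on all pairs. This is a contradiction.\qed

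\section{Rigidity}\label{rigidity}

In this section orders need only be total preorders satisfying (Q2). The {\it error} of a form $\rho$ on a subspace $V$ is
\[
\sup\{\rho(P)-\rho(Q)\mid P,Q\le V,\ \rk P=\rk Q,\ P\preceq Q\}.
\]
We say that $\rho$ {\it fits} $V$ if the error is zero.

\begin{lemma}\label{unique}
Let $\sigma,\tau$ be non-scalar forms such that $\sigma(x)<\sigma(y)$ implies $\tau(x)\le\tau(y)$ for rays, as happens when both fit the same order. Then $\tau=a\sigma+b$ with $a>0$.
\end{lemma}
\pf If $\sigma(x)=\sigma(y)$ and $\tau(x)<\tau(y)$, then $x$ is a local maximum and $y$ a local minimum of $\sigma$. Local extrema of a form are global, so $\sigma$ would be scalar. Hence $\tau$ is a monotone function of $\sigma$. On the plane of a top and a bottom eigenvector, $\sigma$ takes all its values and $\tau$ must be diagonal. So this function is affine.\qed

\begin{lemma}\label{four}
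A form $\sigma$ which fits all subspaces of dimension at most $4$ fits the whole space.
\end{lemma}
\pf Let $\rk P=\rk Q$ and $\sigma(P)<\sigma(Q)$. We prove $P\prec Q$ by induction on the number of pairs in (J). If $\sigma(p_a)<\sigma(q_a)$ for all $a$, use Lemma \ref{sums}. Otherwise take one pair where this holds and one where it fails. In each of their planes $\sigma$ takes all intermediate values. So we can move one of the two rays $p_a$ to its target $q_a$, and the other within its plane, with an arbitrarily small positive total gain in $\sigma$. This gives $P'\succ P$ with $\sigma(P')<\sigma(Q)$ and fewer pairs.\qed

For the rest of the section, fix a non-scalar form $\rho$ on $\C^m$ and a sequence of orders $\preceq_i$ for which its error is at most $\eta_i$, where $0<\eta_i\to0$. We mostly omit the index. All claims are for large $i$.

Call a balance {\it admissible} if it consists of rays and the difference quotients of $s\mapsto\rho(A_s)$ and $s\mapsto\rho(B_s)$ lie in $[\frac12,2]$. Let $P,Q$ have equal rank and put $t=\rho(P-Q)$. The definitions of the error and of $D$ then give
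\begin{equation}\label{apriori}
|D(P,Q)|\le2|t|+2\eta,\qquad D(P,Q)\ge(t-\eta)/2\quad\mbox{if }\eta<t\le\ell .
\end{equation}
So (W3) applies to steps with $|t|\le\lambda:=\ell/20$.

\begin{proposition}[Self-calibration]\label{calibrate}
There is an absolute constant $m_2$ with the following property. If $\dim E=m_2$ and $\rho$ is non-scalar on $E$, then there is $\ell>0$ such that, for each large $i$, $E$ contains admissible balances of range $\ell$ and arbitrarily small precision.
\end{proposition}
\pf We use one balance to calibrate $k$ others jointly. Their errors add up, so one of them will be better than the original. The absolute constant $k$ is chosen at the end. Put $m_2=4+10(k+1)$.

{\it The arrangement.} Split $E$ generically into two planes and $2k+2$ subspaces of dimension $5$, so that $\rho$ is non-scalar on each. After a change of unit there are rays $R_s$ $(0\le s<1)$ in the first plane and $S_0,S_1$ in the second such that
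\[
Y_s:=R_{s-\lfloor s\rfloor}+S_{\lfloor s\rfloor}\quad\mbox{satisfies}\quad\rho(Y_s)=\rho(Y_0)+s\qquad(0\le s<2).
\]
A form on $\C^5$ equals its median eigenvalue on some $3$-dimensional subspace. Perturbing these subspaces, we obtain $2k+2$ {\it blocks} of dimension $3$ on which $\rho$ is non-scalar, with oscillations summing to less than $1$. Group the blocks into $k+1$ couples.

In each block fix a smooth arc of rays, with parameter in $[0,2\ell]$, along which $\rho$ grows at unit rate. If $\rho'$ is close enough to $\rho$ on the blocks, parametrizing these arcs by the increment of $\rho'$ gives families on $[0,\ell]$ with admissible difference quotients.

Let $g^*$ be the infimum of the precisions of admissible balances of range $\ell$ inside a couple. Taking $\rho'=\rho$ shows $g^*\le\eta$. Suppose $g^*>0$, and take such a balance of precision $g=2g^*$. Let $\cal A$ be the direct sum of the matrix algebras of the other $2k$ blocks. Write $\approx$ for equality up to an absolute multiple of $g$, independent of $k$.

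{\it Averaging.} The balance is too short to weigh all of $\cal A$, so we use $Y$ as a counterweight. Fix a translation-invariant mean on all bounded functions of $s\in[0,1)=\mathbb{R}/\mathbb{Z}$. For $P,Q\in\cal A$ of the same type with $t=\rho(P-Q)\ge0$, put
\[
c(P,Q)=\mean_s D(P+Y_s,\,Q+Y_{s+t}).
\]
For $t<0$ put $c(P,Q)=-c(Q,P)$. The two arguments of $D$ have the same $\rho$-value, so $|c|\le2\eta$. By (W1), $c$ is unchanged by common summands.

Also by (W1), $D(Q+Y_u,R+Y_v)=D(Q+Y_{u-1},R+Y_{v-1})$ for $u,v\ge1$. If $\rho(P)\ge\rho(Q)\ge\rho(R)$, with successive differences $t,t'$, apply (W3) to $P+Y_s$, $Q+Y_{s+t}$, $R+Y_{s+t+t'}$. Invariance of the mean then gives
\[
c(P,R)\approx c(P,Q)+c(Q,R).
\]
The other orderings follow from $c(P,Q)\approx-c(Q,P)$. By Lemma \ref{stable}, $c(P,Q)\approx\sigma(P-Q)$ for a form $\sigma\in\cal A$. Thus $\sigma(P-Q)=O(\eta)$, and after adjusting scalars on the blocks, $\|\sigma\|=O(\eta)$.

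{\it Removing the counterweight.} For $0\le t\le\lambda$ put $a(t)=\mean_sD(Y_{s+t},Y_s)$. As before, $a(t+t')\approx a(t)+a(t')$ for $t+t'\le\lambda$. By (\ref{apriori}), $a$ is bounded and $\alpha:=a(\lambda)/\lambda\ge1/3$. The function $h(t)=a(t)-\alpha t$ satisfies $2h(t)\approx h(2t)$ for $t\le\lambda/2$, and $h(t)\approx-h(\lambda-t)$. Hence $\sup|h|\le\frac12\sup|h|+O(g)$, that is, $a(t)\approx\alpha t$.

If $t=\rho(P-Q)\in[0,\lambda]$, apply (W3) to $P+Y_s$, $Q+Y_{s+t}$, $Q+Y_s$ and take the mean. This gives
\[
D(P,Q)\approx c(P,Q)+a(t)\approx\alpha\,\rho'(P-Q),\qquad\rho':=\rho+\sigma/\alpha .
\]
By antisymmetry $D(P,Q)\approx\alpha\rho'(P-Q)$ holds for $|t|\le\lambda$.

Now let $P\preceq Q$ be of the same type, so that $t\le\eta$. If $t\ge-\lambda$, then (W2) gives $\rho'(P-Q)\le Kg$ with $K$ absolute. If $t<-\lambda$, then $\rho'(P-Q)\le-\lambda+O(\eta)<0$.

{\it The gain.} For the $j$-th of the $k$ couples, let $\delta_j$ be the supremum of $\rho'(P-Q)$ over its pairs $P\preceq Q$ in $\cal A$ of the same type. Comparisons in different couples can be added, so $\sum_j\delta_j\le Kg$. Some couple therefore has $\delta_j\le2Kg^*/k$. Its arcs, parametrized by $\rho'$, form an admissible balance of this precision. For $k>2K$ this contradicts the definition of $g^*$.\qed

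\begin{corollary}\label{complement}
If moreover $\dim E^\perp\ge3$ and $\rho$ is non-scalar on $E^\perp$, then for large $i$ there are forms which fit $E^\perp$ and converge there to $\rho$.
\end{corollary}
\pf Fix $i$ and take an ultralimit $D$ of readings with precision tending to $0$. On pairs of equal rank in $E^\perp$ it satisfies (\ref{apriori}), (W1) and (W2) with $g=0$. It is exactly additive on steps with $|t|\le\lambda$.

For each rank choose a projection $P_t\le E^\perp$ of each possible $\rho$-value $t$. Sums of $D$ along subdivisions of mesh at most $\lambda$ do not change under refinement. So there is a bounded $h$ with $D(P_t,P_{t'})=h(t)-h(t')$ for $|t-t'|\le\lambda$. Put
\[
f(P)=D(P,P_{\rho(P)})+h(\rho(P)),\qquad c(P,Q)=f(P)-f(Q).
\]
Then $c=D$ when $|\rho(P-Q)|\le\lambda$. Joining $P$ to $Q$ by small steps orthogonal to $R$ shows $c(P+R,Q+R)=c(P,Q)$. By Lemma \ref{stable} with $\gamma=0$, we have $c(P,Q)=\sigma(P-Q)$ for a form $\sigma$.

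By (\ref{apriori}), applied stepwise if necessary, $\rho(P-Q)>\eta$ implies $\sigma(P-Q)>0$. So $\sigma$ is non-scalar. If $P\preceq Q$, then either $\rho(Q-P)>\eta$, or $\sigma(P-Q)=D(P,Q)\le0$. So $\sigma$ fits. Normalize it to have the same extreme values on rays as $\rho$. Then every limit point, as $i\to\infty$, equals $\rho$ by Lemma \ref{unique}.\qed

\begin{theorem}[Rigidity]\label{rigid}
Let $m\ge m_1:=4m_2+20$. Suppose that the errors of a non-scalar form $\rho$ on $\C^m$ tend to $0$ along a sequence of total preorders satisfying {\rm(Q2)}. Then for large $i$ the $i$-th order is fitted by a form $\sigma_i$, and $\sigma_i\to\rho$.
\end{theorem}
\pf Split $1=E_0+E_1+E_2+E_3$, with $\rho$ non-scalar on each term and $\dim E_j=m_2$ for $j\ge1$. Corollary \ref{complement} gives forms on $E_1^\perp,E_2^\perp,E_3^\perp$. By Lemma \ref{unique} we can normalize them to agree on $E_0$, and they then agree on all overlaps. Every matrix block occurs in one of the three. So they are compressions of a single form $\sigma_i$, and $\sigma_i\to\rho$.

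\smallskip
{\it Claim. If $4$-dimensional subspaces $W_i$ converge to $W$, and $\rho$ is non-scalar on $W^\perp$, then $\sigma_i$ fits $W_i$ for large $i$.}
\smallskip

Take a generic $E\le W^\perp$ of dimension $m_2$. Then $\rho$ is non-scalar on $E$. Also $E\wedge E_0^\perp=0$, and $\rho$ is non-scalar on $E^\perp\wedge E_0$. These two conditions are generic because they hold for any $E\le E_0\wedge W^\perp$ orthogonal to a non-scalar plane of $E_0$.

Choose unitaries $u_i\to1$ with $u_iW=W_i$. Corollary \ref{complement}, applied to the orders pulled back by $u_i$, gives forms $\tau_i$ close to $\rho$ which fit $U_i=u_iE^\perp\ge W_i$. Both $\tau_i$ and $\sigma_i$ are non-scalar on $U_i\wedge E_0$. After normalizing $\tau_i$, they agree on all three spaces $U_i\wedge E_j^\perp$, by Lemma \ref{unique}. Now $U_i$ projects onto $E_1+E_2+E_3$. So it is spanned by vectors each orthogonal to two of $E_1,E_2,E_3$, and any two such vectors lie in a common $E_j^\perp$. Hence $\tau_i=\sigma_i$ on $U_i$, which proves the claim.

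\smallskip
Suppose that infinitely many $\sigma_i$ fail to fit. By Lemma \ref{four} there are $4$-dimensional $W_i$ containing $P\preceq Q$ of equal rank with $\sigma_i(P)>\sigma_i(Q)$. Pass to a subsequence with $W_i\to W$. By the claim $\rho$ is scalar on $W^\perp$, and we may take this scalar to be $0$. Then $\rho$ has rank at most $8$.

Choose a $4$-dimensional $W_i'$ orthogonal to $W_i$, to $\sigma_iW_i$ and to the range of $\rho$. For an isometry $v:W_i\to W_i'$ put $P'=vPv^*$ and $Q'=vQv^*$. By (J), some unitary of $W_i$ exchanges $P$ and $Q$. Since the set of isometries is connected, we can choose $v$ with $\sigma_i(P')=\sigma_i(Q')$. Composing with the exchange if necessary, we also have $P'\preceq Q'$.

The isometries $v_\pm=(1\pm v)/\sqrt2$ have orthogonal ranges. The images $P_\pm,Q_\pm$ of $P,Q$ under them satisfy
\begin{equation}\label{plusminus}
P_++P_-=P+P'\preceq Q+Q'=Q_++Q_-,\qquad\sigma_i(P_\pm-Q_\pm)=\tfrac12\sigma_i(P-Q)>0 .
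\end{equation}
Pass to a limit of $v$, and take $\xi$ in the range of $\rho$ with $\langle\xi,\rho\xi\rangle\ne0$. The vector $\xi\mp vW\xi$ is orthogonal to the range of $v_\pm$, and the quadratic form of $\rho$ has the same value there as at $\xi$. The complement of that range also meets $\ker\rho$. So $\rho$ is non-scalar on it. The claim gives $P_\pm\succ Q_\pm$, contradicting (\ref{plusminus}).\qed

\section{Change of rank and gluing}

We return to a qualitative probability on $\C^n$. Given a non-scalar form $\sigma$, let $[\beta_k,\alpha_k]$ be its range on projections of rank $k$. Call $P$ {\it interior} if $\sigma(P)$ is not an endpoint of the range for its rank. Say that $\sigma$ {\it decides} a pair if a strict inequality between its two values implies the corresponding strict comparison.

\begin{proposition}\label{rank}
Let a non-scalar $\sigma$ fit $\C^n$. Suppose that $B\preceq A$ for some interior $A,B$ of ranks $j,j+1$, where $2j+4\le n$. Then some density matrix almost agrees with $\preceq$.
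\end{proposition}
\pf {\it Interior pairs of ranks $j,j+1$.} Let $(A,B)$ and $(A',B')$ be any two such pairs with $A\preceq B$ and $\sigma(B'-A')>\sigma(B-A)$. We show $A'\prec B'$. Perturb the span of the top $j+1$ and bottom $j+1$ eigenvectors to a subspace $W$ such that $\sigma$ is non-scalar on $W^\perp$ and the four values remain interior for $W$.

Choose $A_0,B_0,A_N,B_N\le W$ with values slightly below $\sigma(A)$, above $\sigma(B)$, above $\sigma(A')$ and below $\sigma(B')$, respectively. Interpolate the values linearly by $A_a,B_a\le W$. For large $N$ there are rays $r,r'\perp W$ with
\[
\sigma(A_{a+1}-A_a)<\sigma(r-r')<\sigma(B_{a+1}-B_a).
\]
We have $A_0\prec B_0$. Inductively $A_{a+1}+r'\prec A_a+r\prec B_a+r\prec B_{a+1}+r'$. Hence $A'\prec A_N\prec B_N\prec B'$.

Interior pairs are thus ordered by a threshold for $\sigma(B-A)$. It is finite, since both $B\preceq A$ and $A\le B$ occur. Add a scalar to $\sigma$ to make it $0$. Generic pairs $A\le A+x$ now show $\sigma\ge0$, and the hypothesis gives $\beta_{j+1}<\alpha_j$.

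{\it Ranks $k,k+1$ with $j<k<n-1-j$.} Let $W_0$ be spanned by the top $j$ and bottom $j+1$ eigenvectors. For $C\perp W_0$ of rank $k-j$, the value $\sigma(C)$ ranges over $[\beta_{k+1}-\beta_{j+1},\alpha_k-\alpha_j]$. So $I=(\beta_{k+1},\alpha_k)$ is non-empty, and each $t\in I$ equals $t_0+\sigma(C)$ with $t_0\in(\beta_{j+1},\alpha_j)$. All values near $t_0$ are taken by interior $A,B\le W_0$ of ranks $j,j+1$. By interposing $A+C$ and $B+C$, we see that $\sigma$ decides every pair $P,Q$ of ranks $k,k+1$ whose values are separated by a point of $I$.

The remaining cases are $\sigma(P)=\alpha_k<\sigma(Q)$ and $\sigma(P)<\beta_{k+1}=\sigma(Q)$. Taking complements and reversing the order exchanges them, so we treat the first. Suppose $Q\preceq P$. We may take $P=e_1+\cdots+e_k$, where $e_1,\dots,e_n$ are eigenrays in decreasing order.

Consider triples $(Q',r,r')$ with $\rk Q'=k+1$ and rays $r\le P\wedge Q'$, $r'\perp P\vee Q'$. They form a connected set. Both $P+e_{k+1}$ and $e_{j+1}+\cdots+e_k+e_{n-j}+\cdots+e_n$ occur as $Q'$, with values $\ge\sigma(Q)$ and $<\sigma(P)$ respectively. So some triple has $\sigma(P)<\sigma(Q')<\sigma(Q)$. A small unitary commuting with $P$ makes $\sigma(r)>\sigma(r')$ as well. We have $Q'\prec P$. Turn the common ray $r$ slightly within $r\vee r'$ so as to lower its value. The comparison persists by (Q2), while the values become separated by a point of $I$. This is a contradiction.

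{\it All ranks.} Other pairs of adjacent ranks reduce to these by adding or removing a common summand. Let $\sigma(P)<\sigma(Q)$, and induct on the difference of ranks. Fix an intermediate rank. If it has a projection with value strictly between, interpose it. Otherwise its values are all $\le\sigma(P)$ or all $\ge\sigma(Q)$, which forces $\rk P<\rk Q$ because $\sigma\ge0$. Then interpose a projection containing $P$, or contained in $Q$, respectively. So $\sigma$ decides all pairs, and we normalize its trace.\qed

\begin{definition}
The excess of a subspace $V$ is
\[
\ex(V)=\max\{\rk P-\rk Q\mid P,Q\le V,\ P\preceq Q\}.
\]
\end{definition}

Let $\tau$ be an almost agreeing state on a subspace of excess $\ge2$. Then $\tau$ is non-scalar, and
\begin{equation}\label{strict}
\tau(B)<\tau(A)\quad\mbox{for some }A,B\mbox{ with }\rk B=\rk A+1,\ A\wedge B=0 .
\end{equation}
To see this take $P\preceq Q$ with $\rk P=\rk Q+2$ and $P\wedge Q=0$. If $\tau(P)>0$, remove a ray of positive value from $P$. Otherwise use a plane in $P$ and any ray of positive value.

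\begin{proposition}[Gluing]\label{glue}
Let $\ex(V_0)\ge2$. If every $W\ge V_0$ with $\dim W\le\dim V_0+7$ has an almost agreeing state $\sigma_W$, then so does $\C^n$.
\end{proposition}
\pf We may assume $n>\dim V_0+7$. Let $e$ be the most likely ray of some orthonormal basis, and put $V_1=V_0\vee e$. Let $W\ge V_1$ with $\dim W\le\dim V_1+4$. We first show $\sigma_W(V_1)>0$.

Suppose not. Call a ray of $\C^n$ {\it negligible} if it is $\prec$ every ray $y\le W$ with $\sigma_W(y)>0$. The basis rays are negligible. Let $x,x'$ be negligible and put $\sigma'=\sigma_{W\vee x\vee x'}$. If $\sigma'$ vanished on $W$, it would vanish on $x$ and $x'$, hence everywhere by positivity. So $\sigma'=a\sigma_W+b$ on $W$ with $a>0$, by Lemma \ref{unique}. On $V_0$ it is the scalar $b$, which forces $b=0$. Since $\sigma_W$ takes arbitrarily small positive values on rays, $\sigma'(x)=\sigma'(x')=0$. So $\sigma'$ vanishes on $x\vee x'$, and all rays there are negligible. It follows that every ray is negligible, which is absurd.

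Thus these $\sigma_W$ are non-scalar on $V_1$. Normalize them affinely to equal $\sigma_{V_1}$ there. By Lemma \ref{unique} they are compatible under inclusion. They define a function on rays which is a form on each $4$-dimensional subspace, and hence a form $\sigma$ by polarization. It fits $\C^n$ by Lemma \ref{four}. Finally take $A,B\le V_1$ as in (\ref{strict}), and perturb them within $V_1$ to be interior. Proposition \ref{rank} applies.\qed

\section{Probability from comparison}

\begin{theorem}[Finite dimension]\label{finite}
There is a constant $d_0$ such that, for all $n$, every qualitative probability on $\C^n$ with $\ex(\C^n)\ge d_0$ almost agrees with exactly one density matrix.
\end{theorem}
\pf For uniqueness, two such states satisfy $\tau'=a\tau+b$ by Lemma \ref{unique}. On pairs with the ranks of (\ref{strict}), $\tau(B-A)$ takes all values near $0$, and $a\tau(B-A)+b$ never has the opposite sign. So $b=0$ and $a=1$.

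For existence, suppose that there is a sequence of counterexamples, indexed by $i$, whose excess tends to infinity. We pass to subsequences freely. Put $m=m_1$. In each of two cases we choose $V_0$ with $\ex(V_0)\ge2$. By Proposition \ref{glue}, some $W\ge V_0$ with $\dim W\le\dim V_0+7$ has no almost agreeing state. We shall construct one for some $i$.

\medskip\noindent
{\bf Case 1: there are rays $\psi$ and subspaces $N\preceq\psi$ with $\dim N\to\infty$.}
Some ray is $\succ0$, so we may assume $\psi\succ0$. Let $V_0$ be spanned by $\psi$ and three dimensions of $N$. Then $\dim W\le11$. In $N\wedge W^\perp$ choose orthogonal subspaces $Z\preceq Y_1\preceq\cdots\preceq Y_q$, each of dimension $q$, with $q\to\infty$.

Fix a free ultrafilter $\omega$. For sequences of projections below $W+Z$, write $P\preceq^*Q$ if for some fixed $L$
\[
P\preceq Q+Y_1+\cdots+Y_L\quad\mbox{for $\omega$-most }i .
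\]
This relation is total and satisfies (Q2). It is transitive because $Y_1+\cdots+Y_L\preceq Y_{L+1}+\cdots+Y_{2L}$. We have $Z\preceq^*0$. On the other hand $Y_1+\cdots+Y_q\preceq W$. So $W\preceq^*0$ would imply $Y_q\preceq0$, and then $W\preceq0$, which is false.

Choose $W\le H'\le W+Z$ of dimension $m$. Given $r$, put $K=r(r+1)$. For large $i$ embed $H'\otimes(\C^3)^{\otimes K}$ in $W+Z$, with the first copy of $H'$ equal to $H'$ and the other copies inside $Z$. Then $\preceq^*$ is a qualitative probability on $\ell^\infty(M_m\otimes M_3^{\otimes K})$, in which each sequence $P\le H'$ is equivalent to $P\otimes1$.

Lemmas \ref{fair} and \ref{deal} give $r$ bins in $1\otimes M_3^{\otimes K}$. By Lemma \ref{count}, $P\mapsto\kappa_r(P\otimes1)/r$ is monotone and additive up to $3/r$. An ultralimit in $r$ is a monotone probability measure on the projections of $\ell^\infty(M_m)$. By (CY) it extends to a state. This state vanishes on sequences supported on a set outside $\omega$, so it equals $P\mapsto\rho(\lim_\omega P)$ for a density matrix $\rho$.

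Since all sequences of pairs are covered, along a subsequence we have
\[
\sup\{\rho(P-Q)\mid P,Q\le H',\ P\preceq Q\}\to0,
\]
with no restriction on ranks. Also $\rho$ vanishes on a plane, because $H'-W\le Z$. So $\rho$ is non-scalar, and Theorem \ref{rigid} gives a non-scalar form fitting $H'$. For large $i$, a non-empty open set of pairs consisting of a ray $A$ and a plane $B$ has $B\prec A$. By Proposition \ref{rank}, $H'$ has an almost agreeing state. It is non-zero on $W$ since $H'-W\preceq W$, and we restrict and normalize it.

\medskip\noindent
{\bf Case 2: for some fixed $m_0$, every ray is $\prec$ every subspace of dimension $m_0$.}
Then $X\preceq X'$ whenever $X\perp X'$ and $\rk X'\ge m_0\rk X$.

{\it Making room.} Passing from $V$ to a hyperplane $V'$ lowers the excess by at most $m_0+1$. Indeed, if $P\preceq Q$ realizes an excess greater than this, then $P\wedge V'\preceq(Q\wedge V')+X$ for any $X\le V'-(Q\wedge V')$ of rank $m_0$.

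By (J), the excess of the whole space is realized as $X+\sum p_a\preceq\sum q_a$, with rays $p_a,q_a$ and $\rk X\to\infty$. Take a plane $X_0\le X$ and the least $s$ with $X_0+\sum_{a\le s}p_a\preceq\sum_{a\le s}q_a$. Minimality gives $(X-X_0)+\sum_{a\ge s}p_a\preceq\sum_{a\ge s}q_a$. Let $V_0$ be the span of the first comparison, enlarged by $m_0$ dimensions. The second comparison and the hyperplane estimate show $\ex(W^\perp)\to\infty$.

Remove dimensions from $W^\perp$ until the excess is first at most $\sqrt{\ex(W^\perp)}$. This gives $V\le W^\perp$ with
\[
d:=\ex(V)\to\infty,\qquad\dim(W^\perp-V)/d\to\infty .
\]

{\it A coarse balance.} Put $r=\lfloor\sqrt d\rfloor$. Deal $2r\lceil10m_0d/r\rceil$ orthogonal rays of $W^\perp-V$ into $2r$ bins. Lemma \ref{deal} applies, using sums of $m_0$ rays, and each bin is $\succ0$. Let $A_s$ and $B_s$ be the sums of the first $\lfloor sr\rfloor$ bins of the two halves. This is a balance of range $1$ and precision $3/r$, with $\rk A_s=(10s+o(1))m_0d$.

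Let $P,Q\le V$ have equal rank. Then $P\preceq Q+X$ for some $X\le V-Q$ of rank at most $d+1$. Hence
\begin{equation}\label{bounded}
P\preceq Q+A_{1/8},\qquad\mbox{and so}\qquad|D(P,Q)|\le1/4 .
\end{equation}
On the other hand, some such pair has $Q+X\preceq P$ with $X\le V-Q$ of rank $d$. For it, $D(P,Q)\ge c:=1/(11m_0^2)$, since $A_c\preceq X$.

Divide the planes of this pair in (J) into $m$ groups of at most $\dim V/m$ planes. By (W1) and (W3), some group has reading at least $c/m-o(1)$. Interpose a subspace of $V$ of the same rank orthogonal to that group. We obtain two orthogonal projections of equal rank at most $\dim V/m$, with reading at least $c/(2m)-o(1)$. They are minimal projections of a copy of $M_m$ acting within $V$.

By Lemma \ref{stable}, on this copy $D(P,Q)=\rho(P-Q)+o(1)$ uniformly along a subsequence, for a non-scalar form $\rho$. By (W2) the errors of $\rho$ tend to $0$.

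{\it An exact balance.} Theorem \ref{rigid} gives forms $\sigma_i\to\rho$ which fit this copy of $M_m$. Two orthogonal non-scalar planes of $\C^m$ now yield a balance $A'_s,B'_s\le V$ of fixed range $\ell$ and precision $0$. It satisfies $D(A'_s,A'_0)=s+o(1)$. Let $D'$ be its reading.

For large $i$, each ray $x\perp V$ has $x+A'_0\prec A_{\ell/18}+A'_0\prec A'_{\ell/9}$. So $f(x):=D'(x,0)$ lies in $[0,\ell/9]$. For $x\perp x'$, (W1) and (W3) give $f(x)+f(x')=D'(x+x',0)$. By (G), $f$ is a positive form on $V^\perp$. It is non-zero: otherwise (W3) would give $D'(A_{1/8},0)=0$, whereas $A'_\ell\preceq A'_0+A_{1/8}$ by (\ref{bounded}).

Let $P,Q\perp V$ with $f(P)>f(Q)$. The pairs in (J) have $D'(p_a,q_a)=f(p_a-q_a)\in[-\ell/9,\ell/9]$. Set aside pairs with positive reading until the remaining total lies in $(0,\ell/9]$. Order the remaining pairs so that their partial sums stay in $[-\ell/9,\ell/9]$. By (W3) their joint reading is positive. By (W2) and Lemma \ref{sums}, $P\succ Q$. So $f$ is monotone on $V^\perp$. Since $W$ is more likely than every ray, $f(W)>0$. Thus $f/f(W)$ is an almost agreeing state on $W$.\qed

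\begin{corollary}
For every qualitative probability on $\C^n$ there is a density matrix $\rho$ such that $P\preceq Q$ implies $\rho(P)\le\rho(Q)+d_0/n$.
\end{corollary}
\pf If the excess is less than $d_0$, take $\rho=1/n$.\qed

\begin{remark}\rm
The hypothesis on the excess is mild. Let $\rho$ be a state and $s=\frac12\|\rho-1/n\|_1$. Some $Q$ has $\rho(Q)=\rk Q/n+s$, and each rank $l$ has a projection of value at most $l/n$. So the order defined by $\rho$ has excess at least $\lfloor ns\rfloor$. Every state at trace distance at least $d_0/n$ from the uniform one therefore occurs in Theorem \ref{finite}.
\end{remark}

\begin{remark}\rm
The hypothesis cannot be omitted. Let $n=2k+1\ge3$ and let $\sigma$ have simple spectrum. Order projections by rank and then by $\sigma$, but merge ranks $k$ and $k+1$, giving them the scores $\sigma(P)-\alpha_k+\varepsilon$ and $2(\sigma(Q)-\beta_{k+1})$. For small $\varepsilon$, pairs of unequal rank which are not strictly ordered by rank have $P\wedge Q=0$ and $P\vee Q=1$. So (Q2) holds. An almost agreeing state would be $a\sigma+b$ with $a>0$, and the factor $2$ rules this out.
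\end{remark}

\begin{problem}
Determine the least $d_0$, and describe the qualitative probabilities of smaller excess.
\end{problem}

\noindent{\bf Interpretation}.
The construction of \cite{Coecke} produces states from a lattice up to a gauge on each coordinate axis, and entropy serves there to fix the gauge. Under the hypotheses of Theorem \ref{finite}, comparisons of likelihood already determine the density matrix, and with it the entropy. The price is that we use orthogonality, which that construction does not. The classical counterexamples disappear for a logical reason: an observer who always regarded one of three outcomes as more likely than the other two together would define a Kochen--Specker colouring.

\end{document}
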